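\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Angle-preserving binary hashing in input-sparsity time at any fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Binary hashing in input-sparsity time}
\institute{}
\maketitle

\begin{abstract}
We give a data-oblivious binary embedding whose running time, at any fixed accuracy, is
proportional to the number of nonzero input coordinates plus the number of output bits. To preserve
all angles among $N$ unit vectors of $\mathbb{R}^{n}$ up to additive error $\eta$, it uses the
optimal $k=O(\eta^{-2}\log N)$ bits. It hashes a vector $x$ in
$O(\|x\|_{0}+2^{O(1/\sqrt{\eta})}\log N)$ real-RAM operations and stores
$2^{O(1/\sqrt{\eta})}k(nk)^{\gamma}$ numbers, for any fixed $\gamma>0$. Toeplitz and circulant
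mechanisms take time of order $n\log n$, and those built on sparse Johnson--Lindenstrauss maps take
order $\log N$ per nonzero coordinate. Our mechanism replaces the Hadamard preprocessing by a
coordinatewise nonlinear map, after which each bit needs to see only $2^{O(1/\sqrt{\eta})}$
coordinates on average. We also prove that, for small $\eta$, every random bit that estimates
angles with bias at most $\eta$ has sensitivity
$\Omega(\min\{\sqrt{n},2^{c/\sqrt{\eta\log(1/\eta)}}\})$. Hence the exponential dependence on the
accuracy is unavoidable for mechanisms that route coordinates to bits one by one.
\end{abstract}

\section{Hashing mechanism}
\label{sec:mech}

We begin with the construction. Throughout, $n\geq 2$ is the dimensionality of the data, $k$ is the
length of the hash and $\|x\|_{0}$ is the number of nonzero coordinates of $x$. Datapoints are
$L_{2}$-normalized, which can be arranged in time $O(\|x\|_{0})$.

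Our starting point is the extended $\Psi$-regular hashing of Choromanski \cite{choromanski}. It
flattens a datapoint with a randomized Hadamard transform, multiplies by a matrix whose entries are
sums over subsets of a small pool of random variables, and applies a nonlinearity. We keep this
outline and change the first two steps. Large coordinates will be sent to many bits and small
coordinates to few. To preserve angles, the passage between the two must be very gradual.

Fix a relative accuracy $\epsilon\in(0,\frac12]$ and an additive accuracy $\beta\in(0,1]$. Put
\begin{equation}
\label{eq:param}
w=\frac{\pi}{2\sqrt{\epsilon}},\quad
\ell=\Big\lceil\frac{\ln n}{2w}\Big\rceil,\quad
\Lambda=\frac{144}{\beta^{2}},\quad
q=3\Lambda e^{4w}=\frac{432}{\beta^{2}}\,e^{2\pi/\sqrt{\epsilon}}.
\end{equation}

\medskip\noindent{\sc Levels.}
For $0<|a|\leq1$ let $s(a)=\min\{w^{-1}\ln(1/|a|),\,\ell\}$. For $l=0,\dots,\ell$ define
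\begin{equation}
\psi_{l}(a)=
\begin{cases}
\cos\big(\frac{\pi}{2}(s(a)-l)\big) & \mbox{if } |s(a)-l|<1,\\
0 & \mbox{otherwise.}
\end{cases}
\end{equation}
Then $\psi(a)=(\psi_{0}(a),\dots,\psi_{\ell}(a))$ is a unit vector with at most two nonzero
entries. We map a datapoint $x$ to the unit vector $\Phi(x)\in\mathbb{R}^{n(\ell+1)}$ given by
\begin{equation}
\Phi(x)_{j,l}=x_{j}\,\psi_{l}(x_{j}),
\end{equation}
with $\Phi(x)_{j,l}=0$ if $x_{j}=0$. A pair $(j,l)$ is \textit{active} for $x$ if
$\Phi(x)_{j,l}\neq0$. At most $2\|x\|_{0}$ pairs are active.

\medskip\noindent{\sc The projection matrix.}
The matrix $\mathcal{P}$ has $k$ rows and one column for each pair $(j,l)$. Columns of level $l$
have density
\begin{equation}
\lambda_{l}=\min\{1,\ \Lambda e^{-2(l-1)w}\}.
\end{equation}
A \textit{key} is a tuple $(j,l,i,c)$, where $(j,l)$ is a column, $0\leq i\leq k$ and
$c\in\{0,1,2\}$. Each key carries a variable $u_{j,l,i,c}$ that is uniform on $[0,1)$. To generate
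column $(j,l)$, start at $i=0$ and repeatedly jump
\begin{equation}
\label{eq:jump}
i\ \longmapsto\ i+1+\Big\lfloor\frac{\ln u_{j,l,i,0}}{\ln(1-\lambda_{l})}\Big\rfloor
\end{equation}
until $k$ is exceeded. If $\lambda_{l}=1$, the jump is $i\mapsto i+1$. In every visited row
$1\leq i\leq k$ place the entry
$$
\mathcal{P}_{i,(j,l)}=\lambda_{l}^{-1/2}\sqrt{-2\ln u_{j,l,i,1}}\,\cos(2\pi u_{j,l,i,2}),
$$
and put zeros elsewhere. For a function $\phi$ applied pointwise, the pipeline is
\begin{equation}
x\xrightarrow{\ \Phi\ }x_{\Phi}\xrightarrow{\ \mathcal{P}\ }x_{\mathcal{P}}
\xrightarrow{\ \phi\ }h(x)\in\mathbb{R}^{k}.
\end{equation}
The matrix $\mathcal{P}$ is never stored. To hash $x$ we generate its active columns only.

\medskip\noindent{\sc The pool.}
We consider two ways of choosing the variables $u$. In \textit{independent multilevel hashing} they
are all independent. The jumps (\ref{eq:jump}) are then geometric, so
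\begin{equation}
\label{eq:entries}
\mathcal{P}_{i,(j,l)}\ \mbox{ is distributed as }\ \lambda_{l}^{-1/2}B_{i,j,l}\,g_{i,j,l},
\end{equation}
jointly over all entries, where the $B_{i,j,l}\sim\mathrm{Bernoulli}(\lambda_{l})$ and
$g_{i,j,l}\sim\mathcal{N}(0,1)$ are independent. This model serves as a tool in the analysis.

In \textit{structured multilevel hashing} we draw a pool $\xi_{1},\dots,\xi_{t}$ of independent
uniform variables on $[0,1)$, and for every key $a$ we set
\begin{equation}
u_{a}=\sum_{v\in\mathcal{S}_{a}}\xi_{v}\pmod 1,\qquad \mathcal{S}_{a}\subseteq\{1,\dots,t\}.
\end{equation}
A family $(\mathcal{S}_{a})$ is \textit{$D$-unique} if, for every nonempty collection of at most
$D$ keys, some $v$ lies in the set of exactly one of these keys. Let $M=\lceil16qk\rceil$. We use
the $5M$-unique family of Lemma~\ref{lem:unique}, whose sets have constant size. It is described by
index tables that are fixed once, independently of the data and of the pool. If more than $M$
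entries are generated while $x$ is being hashed, we stop and set $x_{\mathcal{P}}=0$.

Let $\theta_{p,r}\in[0,\pi]$ be the angle between $p$ and $r$, and let
$\theta^{*}_{p,r}=\min\{\theta_{p,r},\pi-\theta_{p,r}\}$. As in \cite{choromanski}, we estimate
$\theta_{p,r}/\pi$ by
\begin{equation}
\tilde{\theta}^{n}_{p,r}=\frac{1}{2k}\|h(p)-h(r)\|_{1}.
\end{equation}

Costs are measured in the real RAM. Arithmetic, comparisons, $\sqrt{\cdot}$, $\exp$, $\ln$ and
$\cos$ take unit time. So do table lookups, operations on integers with $O(\log(nkq))$ bits, and
rounding to such integers. The input is the list of nonzero coordinates of $x$.

\section{Theoretical results}
\label{sec:theory}

\subsection{Introduction}

From now on $\phi$ is the \textit{sign} function, with $\phi(0)=1$, so
$\tilde{\theta}^{n}_{p,r}$ is the normalized Hamming distance. The benchmark is the hash
$\sgn(Gx)$ with an unstructured gaussian matrix $G$ \cite{charikar}. Its bits are independent, and
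each separates $p$ from $r$ with probability $\theta_{p,r}/\pi$. Thus $O(\eta^{-2}\log N)$ bits
give accuracy $\eta$ on $N$ points, which is optimal for oblivious embeddings \cite{ycp}. The price
is $k\|x\|_{0}$ operations per datapoint and $kn$ stored numbers.

Two kinds of acceleration have been studied. The first uses Toeplitz, circulant or Hadamard
matrices \cite{choromanski,ycp,yu,ds,dms}; see \cite{smola,kn26} for recent one-bit variants. These
mechanisms take time of order $n\log n$. In particular, Dirksen, Mendelson and Stollenwerk
\cite{dms} obtain the optimal number of bits in this time for almost the whole range of $N$, using
random thresholds. When $k\leq n^{1/2-\Omega(1)}$, preliminary dimension reduction can be done in
time $O(n\log k)$ \cite{al}.

The second kind starts with a sparse Johnson--Lindenstrauss map \cite{ds}, which costs order
$\eta^{-1}\log N$ per nonzero coordinate \cite{kanenelson}. For linear maps of optimal dimension,
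this sparsity is nearly necessary \cite{nn}. A larger intermediate dimension $m$ lowers it, but it
can be bounded only if $N$ is polynomial in $m$.

Input size and sketch size do enter additively for some other tasks. Examples are sketches for
Jaccard similarity \cite{dkt} and inner product estimators based on coordinated sampling
\cite{daliri}. These are not Hamming embeddings of the angular distance. To our knowledge, no
earlier such embedding runs in time $O(\|x\|_{0}+k)$ for all $n$ and $N$, even at a fixed accuracy.

Several ingredients below are classical. The map $\Phi$ is a variant of John's logarithmic spiral
\cite{john}. Matou\v{s}kov\'a \cite{matouskova} used such maps to build almost isometries of
Euclidean balls that are far from linear. Sparse gaussian matrices were applied to flat vectors by
Ailon and Chazelle \cite{ac}. Sampling each class of magnitudes at its own rate is familiar from
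data streams \cite{iw}.

We first determine the law of a single bit.

\begin{lemma}
\label{lem:mean}
In the independent multilevel hashing model, for any unit vectors $p,r$, the variable
$k\tilde{\theta}^{n}_{p,r}$ has the distribution $\mathrm{Bin}(k,\tau_{p,r})$, where
$$
\Big|\tau_{p,r}-\frac{\theta_{p,r}}{\pi}\Big|\leq\epsilon\,\frac{\theta^{*}_{p,r}}{\pi}+\beta .
$$
\end{lemma}

\begin{proof}
By (\ref{eq:entries}) the rows of $\mathcal{P}$ are independent and identically distributed, so it
suffices to study one of them. Write $\theta=\theta_{p,r}$, $y=\Phi(p)$, $z=\Phi(r)$, and let
$\theta'$ be the angle between $y$ and $z$.

We first compare $\theta'$ with $\theta$. As a function of $s$, the vector $\psi$ moves
continuously at speed $\pi/2$. Hence
$\|\psi(a)-\psi(b)\|_{2}\leq\sqrt{\epsilon}\,\big|\ln|a/b|\big|$. We also have
$\sqrt{ab}\,|\ln(a/b)|\leq|a-b|$ for $a,b>0$, which is the inequality $|v|\leq2|\sinh(v/2)|$.
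Therefore
\begin{align*}
|\cos\theta-\cos\theta'|
&=\frac12\Big|\sum_{j:\,p_{j}r_{j}\neq0}p_{j}r_{j}\|\psi(p_{j})-\psi(r_{j})\|_{2}^{2}\Big|\\
&\leq\frac{\epsilon}{2}\sum_{j}(|p_{j}|-|r_{j}|)^{2}\ \leq\ \epsilon\,(1-|\cos\theta|).
\end{align*}
If $|\cos\theta|=1$, this gives $\theta'=\theta$. Otherwise, every $v$ between $\cos\theta$ and
$\cos\theta'$ satisfies $1-v^{2}\geq1-|v|\geq(1-\epsilon)(1-|\cos\theta|)$. The mean value theorem
for $\arccos$, together with $1-|\cos\theta|\leq(\theta^{*}_{p,r})^{2}/2$, gives
\begin{equation}
\label{eq:spiral}
|\theta'-\theta|\leq\epsilon\sqrt{\frac{1-|\cos\theta|}{1-\epsilon}}\leq\epsilon\,\theta^{*}_{p,r}.
\end{equation}

Next we account for the sampling. Let $S$ be the diagonal matrix with entries
$\lambda_{l}^{-1/2}B_{1,j,l}$. If $(j,l)$ is active for $x$, then $s(x_{j})>l-1$, so
$x_{j}^{2}\leq e^{-2(l-1)w}$. Thus each $f\in\{y,z,y+z,y-z\}$ satisfies
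$f_{j,l}^{2}\leq4\lambda_{l}/\Lambda$ whenever $\lambda_{l}<1$. It follows that
$$
\E\|Sf\|_{2}^{2}=\|f\|_{2}^{2},\qquad
\mathrm{Var}\big(\|Sf\|_{2}^{2}\big)=\sum_{j,l}f_{j,l}^{4}\frac{1-\lambda_{l}}{\lambda_{l}}
\leq\frac{4}{\Lambda}\|f\|_{2}^{2}.
$$
Since $|a-b|\leq|a^{2}-b^{2}|/b$ for $a\geq0$ and $b>0$, we get
$\E(\|Sf\|_{2}-\|f\|_{2})^{2}\leq4/\Lambda$. This is trivially true for $f=0$ as well. Let $\Delta$
be the largest of the four errors $\big|\|Sf\|_{2}-\|f\|_{2}\big|$. Then
$\E\Delta\leq4/\sqrt{\Lambda}=\beta/3$.

Let $\tau(S)$ be the probability, given $S$, that the bit separates $p$ from $r$. We claim that
\begin{equation}
\label{eq:cond}
|\tau(S)-\theta'/\pi|\leq3\Delta .
\end{equation}
We may assume $\Delta<1$. Then $Sy$ and $Sz$ are nonzero, and $\tau(S)=\theta''/\pi$, where
$\theta''$ is the angle between them. Their normalizations $\hat y,\hat z$ are within $\Delta$ of
them, so $\|\hat y\pm\hat z\|_{2}$ differs from $\|y\pm z\|_{2}$ by at most $3\Delta$. The points
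$$
(\|y+z\|_{2},\|y-z\|_{2})\quad\mbox{and}\quad(\|\hat y+\hat z\|_{2},\|\hat y-\hat z\|_{2})
$$
lie on the circle of radius $2$, at polar angles $\theta'/2$ and $\theta''/2$. Their distance is
$4\sin(|\theta''-\theta'|/4)\geq2|\theta''-\theta'|/\pi$, and it is at most $3\sqrt2\,\Delta$. This
proves (\ref{eq:cond}). Taking expectations and adding (\ref{eq:spiral}) completes the proof.
\qed
\end{proof}

\subsection{The sensitivity of a hash}

The mechanism is fast because each bit depends on few coordinates. The following parameter measures
this for an arbitrary hash. Let $x^{(j)}$ denote $x$ with the sign of its $j$th coordinate reversed.

\begin{definition}
Let $b$ be a random function from the unit sphere of $\mathbb{R}^{n}$ to $\{-1,1\}$. Its
\textit{bias} is $\sup_{p,r}|\Prob(b(p)\neq b(r))-\theta_{p,r}/\pi|$. Its \textit{sensitivity} is
$$
\sens(b)=\sup_{x}\sum_{j=1}^{n}\Prob\big(b(x)\neq b(x^{(j)})\big).
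$$
The bias and the sensitivity of a $k$-bit hash are those of a uniformly chosen bit.
\end{definition}

A gaussian bit has bias $0$. Its sensitivity is $\sup_{x}\sum_{j}\frac{2}{\pi}\arcsin|x_{j}|$,
which lies between $\frac{2}{\pi}\sqrt{n}$ and $\sqrt{n}$.

Call a mechanism \textit{coordinatewise} if it works as follows. Coordinate $j$ is routed to a set
of bits determined by $j$, $x_{j}$ and the randomness. Each bit is then an arbitrary function of the
randomness and of the coordinates routed to it. The \textit{work} is the expected number of routed
(coordinate, bit) pairs, maximized over $x$.

Reversing the sign of $x_{j}$ can change a bit only if $j$ is routed to that bit on input $x$ or on
input $-x$. Hence
\begin{equation}
\label{eq:work}
\mbox{work}\ \geq\ \tfrac{k}{2}\,\sens(h).
\end{equation}
Independent multilevel hashing is coordinatewise, and Lemma~\ref{lem:work} shows that its work is
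at most $qk$. So its sensitivity is bounded independently of $n$.

Sparsifying the matrix without the map $\Phi$ cannot achieve this. A bit
$\sgn\langle g,x\rangle$ with bias $\eta$ must separate $e_{j}$ from $-e_{j}$ with probability at
least $1-\eta$, so every entry $g_{j}$ is nonzero with at least that probability.

\subsection{Concentration and running time of multilevel hashing with \textit{sign} function}

Our main result shows that the small pool changes the law of the hashes of a pair of points by far
less than $2^{-k}$, and bounds the running time in the worst case.

\begin{theorem}
\label{thm:main}
Fix $\gamma\in(0,1]$. Let $n\geq2$, $k\geq1$, $\epsilon\in(0,\frac12]$, $\beta\in(0,1]$ and
$q=432\beta^{-2}e^{2\pi/\sqrt{\epsilon}}$. There are index tables for which structured multilevel
hashing has the following properties.
\begin{enumerate}
\item Every $h(x)$ is computed in $O_{\gamma}(\|x\|_{0}+qk)$ operations.
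\item The pool and the tables together consist of $O_{\gamma}(qk(nk)^{\gamma})$ numbers.
\item For any unit vectors $p,r$, the law of $(h(p),h(r))$ is within total variation distance
$e^{-qk}$ of its law in the independent model. Consequently, for every $a>0$,
$$
\Prob\Big(\Big|\tilde{\theta}^{n}_{p,r}-\frac{\theta_{p,r}}{\pi}\Big|
\leq\epsilon\,\frac{\theta^{*}_{p,r}}{\pi}+\beta+a\Big)\ \geq\ 1-3e^{-2a^{2}k}.
$$
\end{enumerate}
Uniformly random index tables have these properties with probability $1-O_{\gamma}((nk)^{-2})$.
\end{theorem}

The exponent $2a^{2}k$ is the one that Hoeffding's inequality gives for an unstructured gaussian
matrix. There is no condition relating $k$ to $n$ and no assumption on the data. Only the relative
accuracy $\epsilon$ enters the cost exponentially. Resolving small angles, by decreasing $\beta$,
has a polynomial cost.

For a whole dataset we obtain the following.

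\begin{theorem}
\label{thm:dataset}
Fix $\gamma\in(0,1]$. Let $N\geq2$, $\eta,\delta\in(0,1)$ and
$k=\lceil\eta^{-2}\ln(2N^{2}/\delta)\rceil$. Take the hash of Theorem~\ref{thm:main} with
$\epsilon=\eta/4$ and $\beta=\eta/8$. For any $N$ unit vectors of $\mathbb{R}^{n}$, with
probability at least $1-\delta$ over the pool, all pairs $p,r$ among them satisfy
$$
\Big|\tilde{\theta}^{n}_{p,r}-\frac{\theta_{p,r}}{\pi}\Big|\leq\eta .
$$
Each vector $x$ is hashed in
$$
O_{\gamma}\big(\|x\|_{0}+\eta^{-4}e^{4\pi/\sqrt{\eta}}\ln(N/\delta)\big)
$$
operations. For fixed $\eta$, the time is $O(\|x\|_{0}+k)$ and the memory is $O(k(nk)^{\gamma})$.
\end{theorem}

To derive it, take $a=3\eta/4$ in Theorem~\ref{thm:main} and use $\theta^{*}_{p,r}\leq\pi/2$. A
given pair fails with probability at most $3e^{-\eta^{2}k}\leq3\delta/(2N^{2})$, and there are fewer
than $N^{2}/2$ pairs.

The cost per nonzero coordinate does not depend on $\eta$, $N$ or $n$. The second term, however, has
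very large constants, and the bound does not improve on $n\log n$ once $\eta$ falls below about
$1/\log^{2}n$. The last theorem shows that coordinatewise mechanisms cannot avoid this.

\begin{theorem}
\label{thm:lower}
Let $n\geq4^{6}$, and let $\eta\in(0,\frac12]$ be such that
$\zeta=\eta\lceil\log_{2}(1/\eta)\rceil\leq10^{-4}$. Every random function $b$ from the unit sphere
of $\mathbb{R}^{n}$ to $\{-1,1\}$ with bias at most $\eta$ satisfies
$$
\sens(b)\ \geq\ \frac{1}{160}\min\Big\{\sqrt{n},\ 2^{1/(100\sqrt{\zeta})}\Big\}.
$$
\end{theorem}

Lemma~\ref{lem:mean} with $\epsilon=\eta$ and $\beta=\eta/2$ gives a bit with bias at most $\eta$
and sensitivity $2^{O(1/\sqrt{\eta})}$. So the least possible sensitivity at small bias $\eta$ lies
between
$$
c\min\big\{\sqrt{n},\,2^{c/\sqrt{\eta\log(1/\eta)}}\big\}
\quad\mbox{and}\quad
\min\big\{\sqrt{n},\,2^{C/\sqrt{\eta}}\big\},
$$
for absolute constants $c,C>0$. By (\ref{eq:work}), in sufficiently high dimension the optimal work
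of a coordinatewise mechanism is $k\cdot2^{\eta^{-1/2+o(1)}}$ as $\eta\to0$.

Theorem~\ref{thm:lower} is not a lower bound on the running time of general algorithms, which may
share partial sums between bits, as the fast Fourier transform does. We leave open whether time
$O(\|x\|_{0})+\mathrm{poly}(1/\eta)\log N$ can be achieved.

Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in the Appendix.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We first bound the expected number of entries that one datapoint generates in one row.

\begin{lemma}
\label{lem:work}
For every unit vector $x$, the sum of $\lambda_{l}$ over all pairs $(j,l)$ that are active for $x$
is at most $q$.
\end{lemma}

\begin{proof}
Let $(j,l)$ be active with $l<\ell$. Then $s(x_{j})<l+1\leq\ell$, so $|x_{j}|>e^{-(l+1)w}$, and
therefore $\lambda_{l}\leq\Lambda e^{4w}x_{j}^{2}$. Each $j$ has at most two active levels, so these
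pairs contribute at most $2\Lambda e^{4w}$. By the choice of $\ell$ we have
$\lambda_{\ell}\leq\Lambda e^{2w}/n$, so level $\ell$ contributes at most $\Lambda e^{2w}$.
\qed
\end{proof}

Next we construct the sets $\mathcal{S}_{a}$. We use an observation of Siegel \cite{siegel}. Suppose
that $(\mathcal{S}_{a})$ is $D$-unique and that the $\xi_{v}$ are independent and uniform on a
compact abelian group. Then the sums $\sum_{v\in\mathcal{S}_{a}}\xi_{v}$ are uniform and $D$-wise
independent. Indeed, among at most $D$ such sums, one has a summand that occurs in no other. That
sum is uniform and independent of the rest, and we continue by induction.

The next lemma is due to Christiani, Pagh and Thorup \cite{cpt}. We include a proof of the case that
we need.

\begin{lemma}
\label{lem:unique}
Fix $\gamma'\in(0,1]$ and let $U,D\geq2$. There is a $D$-unique family indexed by $U$ keys, made of
subsets of size $O_{\gamma'}(1)$ of a set of size $t=O_{\gamma'}(DU^{\gamma'})$. Each subset is
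computed in time $O_{\gamma'}(1)$ from tables of $O_{\gamma'}(DU^{\gamma'})$ integers. Uniformly
random tables give such a family with probability $1-O_{\gamma'}(U^{-2})$.
\end{lemma}

\begin{proof}
Let $c=\lceil2/\gamma'\rceil$, $A=\lceil U^{1/c}\rceil$, $R=4DA$ and $d=4c$. Write keys as strings
of length $c$ over an alphabet of size $A$. We define maps $\Gamma_{i}$ from strings of length $i$ to
$\mathbb{Z}_{R}^{d}$. The map $\Gamma_{0}$ sends the empty string to $0$. For a string $a$ of length
$i$ and a letter $z$, put
$$
\Gamma_{i+1}(az)=\sum_{e=1}^{d}T_{i}\big[e,\Gamma_{i}(a)_{e},z\big],
$$
where the entries of the tables $T_{i}$ are independent and uniform on $\mathbb{Z}_{R}^{d}$. Let
$\mathcal{S}^{i}_{a}=\{(e,\Gamma_{i}(a)_{e}):1\leq e\leq d\}$.

The family $\mathcal{S}^{0}$ is $D$-unique. Suppose that $\mathcal{S}^{i}$ is. Then so is the family
$az\mapsto\mathcal{S}^{i}_{a}\times\{z\}$, as one sees by looking at the keys with a given last
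letter. Hence, given the earlier tables, the values of $\Gamma_{i+1}$ are uniform and $D$-wise
independent.

A collection of $s$ keys, $2\leq s\leq D$, violates uniqueness of $\mathcal{S}^{i+1}$ only if in
each of the $d$ positions at least $s/2$ of the $s$ values repeat an earlier one. For one position
this has probability at most $2^{s}(s/R)^{s/2}\leq A^{-s/2}$. For all $d$ positions the probability
is at most $A^{-2cs}$. There are at most $A^{cs}$ collections, so the step fails with probability at
most $\sum_{s\geq2}A^{-cs}\leq2U^{-2}$.

We take the family $\mathcal{S}^{c}$. Then $t=dR$, and the tables hold
$cd^{2}RA=O_{\gamma'}(DU^{\gamma'})$ integers.
\qed
\end{proof}

Our mechanism has $U=3n(\ell+1)(k+1)$ keys, and $nk\leq U\leq(nk)^{6}$. We apply
Lemma~\ref{lem:unique} with $D=5M$ and $\gamma'=\gamma/6$. This gives the second statement of the
theorem and the claim about random tables.

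To hash $x$ we spend $O_{\gamma}(1)$ operations on each of at most $2\|x\|_{0}$ active columns, and
$O_{\gamma}(1)$ on each of at most $M+1$ generated entries. Initializing the $k$ sums and taking
their signs costs $O(k)$. This gives the first statement.

The third statement does not follow from $D$-wise independence alone, because a dense datapoint
reads far more than $D$ keys. Most of these keys, however, only report that a column is empty. We
handle them by inclusion--exclusion, in the spirit of \cite{eglnv}.

\begin{lemma}
\label{lem:tv}
Fix unit vectors $p,r$. Let $\Prob$ and $\Prob_{0}$ denote probability in the structured and in the
independent model. For every set $\mathcal{F}$ of pairs of hashes,
$$
\Prob\big((h(p),h(r))\in\mathcal{F}\big)\ \geq\
\Prob_{0}\big((h(p),h(r))\in\mathcal{F}\big)-e^{-qk}.
$$
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the set of columns that are active for $p$ or for $r$, and let $\mu=2qk$, so
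that $M\geq8\mu$. For $\alpha=(j,l)\in\mathcal{C}$, let $\mathcal{A}_{\alpha}$ be the event that at
least one row is visited in column $\alpha$. It depends on the single key $(j,l,0,0)$, and its
probability $\pi_{\alpha}$ is at most $k\lambda_{l}$. By Lemma~\ref{lem:work},
$\sum_{\alpha\in\mathcal{C}}\pi_{\alpha}\leq\mu$.

Let $X\subseteq\{1,\dots,k\}\times\mathcal{C}$ be the set of visited positions, defined without the
stopping rule. Fix a possible value $\sigma$ of $X$ with $|\sigma|\leq M$, and let $J(\sigma)$ be
the set of columns that it meets. We define two events.
\begin{itemize}
\item $\mathcal{E}_{\sigma}$ is the event that $X$ agrees with $\sigma$ on the columns of
$J(\sigma)$. It depends on $|\sigma|+|J(\sigma)|\leq2M$ fixed keys.
\item $\mathcal{W}_{\sigma}$ is the event that the matrix supported on $\sigma$, with the entries
prescribed by the keys $(j,l,i,1)$ and $(j,l,i,2)$, gives a pair of hashes in $\mathcal{F}$. It
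depends on at most $2M$ further keys.
\end{itemize}
If $X=\sigma$, the stopping rule is not triggered for $p$ or for $r$. So in both models
$$
\{X=\sigma,\ (h(p),h(r))\in\mathcal{F}\}
=\mathcal{E}_{\sigma}\cap\mathcal{W}_{\sigma}\cap
\bigcap_{\alpha\in\mathcal{C}\setminus J(\sigma)}\mathcal{A}_{\alpha}^{c}.
$$

Expand the last intersection by inclusion--exclusion. By the Bonferroni inequalities, the
probability of this event lies between the partial sums of orders $M-1$ and $M$. Every term in these
sums involves at most $5M$ keys, so the partial sums are the same in the two models. They differ
from each other by at most
$$
\Prob_{0}(\mathcal{E}_{\sigma})\sum_{I\subseteq\mathcal{C},\,|I|=M}\ \prod_{\alpha\in I}\pi_{\alpha}
\ \leq\ \Prob_{0}(\mathcal{E}_{\sigma})\,\frac{\mu^{M}}{M!}.
$$
This therefore bounds the difference between the probabilities of the event in the two models.
Grouping the sets $\sigma$ according to $J(\sigma)$, we find
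$$
\sum_{\sigma}\Prob_{0}(\mathcal{E}_{\sigma})
\leq\sum_{J\subseteq\mathcal{C}}\prod_{\alpha\in J}\pi_{\alpha}\leq e^{\mu}.
$$

Under $\Prob_{0}$, the size $|X|$ is a sum of independent Bernoulli variables with total mean at
most $\mu$. Hence $\Prob_{0}(|X|>M)\leq\mu^{M}/M!$. Summing over all $\sigma$ with
$|\sigma|\leq M$, we obtain the claimed inequality with the error
$$
(1+e^{\mu})\frac{\mu^{M}}{M!}\leq(1+e^{\mu})\Big(\frac{e}{8}\Big)^{8\mu}\leq e^{-qk}.
$$
\qed
\end{proof}

Applying Lemma~\ref{lem:tv} to $\mathcal{F}$ and to its complement gives the bound on the total
variation distance. By Lemma~\ref{lem:mean} and Hoeffding's inequality, the event in the third
statement fails with probability at most $2e^{-2a^{2}k}+e^{-qk}$. For $a\leq1$ this is at most
$3e^{-2a^{2}k}$, and for $a>1$ the event always holds. This completes the proof of
Theorem~\ref{thm:main}.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

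We restrict $b$ to vectors whose nonzero coordinates have equal magnitude, and follow its linear
part as the support grows by factors of four. Small bias forces this linear part to move by only
about $\sqrt{\zeta}$ in each step. The argument is analogous to the logarithmic bounds on the
distance from an almost isometry to a linear map \cite{kalton}.

Let $\kappa(v)=\frac{2}{\pi}\arcsin v$. The assumption on the bias says that
\begin{equation}
\label{eq:kernel}
\big|\E\,b(p)b(r)-\kappa(\langle p,r\rangle)\big|\leq2\eta
\end{equation}
for all unit $p,r$. For a gaussian bit the left side is zero.

For $T\subseteq\{1,\dots,n\}$ and $\sigma\in\{-1,1\}^{T}$, let $f_{T}(\sigma)$ be the value of $b$
at the vector that equals $\sigma/\sqrt{|T|}$ on $T$ and zero elsewhere. For $I\subseteq T$ write
$\hat f_{T}(I)=\E_{\sigma}f_{T}(\sigma)\prod_{j\in I}\sigma_{j}$, and abbreviate
$\hat f_{T}(\{j\})$ to $\hat f_{T}(j)$. These coefficients are random, since $b$ is.

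\begin{lemma}
\label{lem:level1}
Let $T\subseteq T'$ have sizes $m$ and $m'$, where $1\leq m\leq m'\leq4m$. Then
$$
\Big|\frac{\sqrt{mm'}}{m}\sum_{j\in T}\E\,\hat f_{T}(j)\hat f_{T'}(j)-\frac{2}{\pi}\Big|
\ \leq\ \frac{2}{m}+12\zeta .
$$
\end{lemma}

\begin{proof}
Let $\rho\in[-1,1]$ and let $\sigma'$ be uniform on $\{-1,1\}^{T'}$. For $j\in T$ put
$\sigma_{j}=\omega_{j}\sigma'_{j}$, where the $\omega_{j}$ are independent signs with mean $\rho$.
Then
$$
F(\rho):=\E\,f_{T}(\sigma)f_{T'}(\sigma')
=\sum_{I\subseteq T}\rho^{|I|}\,\E\,\hat f_{T}(I)\hat f_{T'}(I).
$$
By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients of this polynomial have
absolute sum at most $1$. The sum in the lemma is $F'(0)$.

Let $F_{0}$ be the same polynomial for a gaussian bit. With $W=\sum_{j\in T}\omega_{j}$, the two
vectors involved have inner product $W/\sqrt{mm'}$. So $F_{0}(\rho)=\E\,\kappa(W/\sqrt{mm'})$, and
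$|F-F_{0}|\leq2\eta$ on $[-1,1]$ by (\ref{eq:kernel}).

Truncate $F-F_{0}$ at degree $d=\lceil\log_{2}(1/\eta)\rceil$. On $[-\frac12,\frac12]$ the
discarded part is at most $2\cdot2^{-d-1}\leq\eta$, so the truncation is bounded there by $3\eta$.
Bernstein's inequality states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has
derivative at most $d$ in absolute value at the origin. After rescaling, it gives
\begin{equation}
\label{eq:deriv}
|F'(0)-F_{0}'(0)|\leq2d\cdot3\eta=6\zeta .
\end{equation}

The law of $\omega$ has density $\prod_{j}(1+\rho\omega_{j})$ with respect to the uniform law.
Hence $F_{0}'(0)=\E\,W\kappa(W/\sqrt{mm'})$, where the signs $\omega_{j}$ are now unbiased. The
power series of $\arcsin$ gives
$$
0\leq v\kappa(v)-\tfrac{2}{\pi}v^{2}\leq\big(1-\tfrac{2}{\pi}\big)v^{4}\qquad(|v|\leq1).
$$
Using $\E W^{2}=m$ and $\E W^{4}\leq3m^{2}$, we obtain
$$
0\leq\frac{\sqrt{mm'}}{m}F_{0}'(0)-\frac{2}{\pi}\leq\frac{3(1-2/\pi)}{m'}\leq\frac{2}{m}.
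$$
Since $\sqrt{mm'}/m\leq2$, the lemma follows from (\ref{eq:deriv}).
\qed
\end{proof}

We can now finish the proof of the theorem. Put
$$
m_{i}=4^{i+5},\qquad
L=\min\Big\{\Big\lfloor\frac{1}{100\sqrt{\zeta}}\Big\rfloor,\ \lfloor\log_{4}n\rfloor-5\Big\}.
$$
The assumptions give $L\geq1$ and $m_{L}\leq n$. Order the coordinates uniformly at random,
independently of $b$. Let $j$ be the first coordinate, and let $T_{i}$ be the set of the first
$m_{i}$ coordinates. Define the random variables
$$
Y_{i}=\sqrt{m_{i}}\,\hat f_{T_{i}}(j),\qquad i=0,\dots,L,
$$
and write $\|Y\|=(\E Y^{2})^{1/2}$.

Let $i'\in\{i,i+1\}$ with $i'\leq L$. Given $T_{i}$ and $T_{i'}$, the coordinate $j$ is uniform on
$T_{i}$. So Lemma~\ref{lem:level1} shows that $\E\,Y_{i}Y_{i'}$ is within $2/m_{i}+12\zeta$ of
$2/\pi$. It follows that $\|Y_{0}\|\geq0.79$, and that
$$
\|Y_{i}-Y_{i+1}\|\leq\Big(\frac{8}{m_{i}}+48\zeta\Big)^{1/2}
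\leq\frac{\sqrt8}{2^{i+5}}+7\sqrt{\zeta}.
$$
Summing over $i<L$ gives $\|Y_{0}-Y_{L}\|\leq0.18+0.07=0.25$. Therefore
$$
\E\,Y_{0}Y_{L}\geq\|Y_{0}\|\,\big(\|Y_{0}\|-0.25\big)\geq0.4 .
$$
Since $|Y_{0}|\leq\sqrt{m_{0}}=32$, we conclude that $\E|Y_{L}|\geq0.4/32$.

For any function $f$ with values in $\{-1,1\}$, the number $|\hat f(j)|$ is at most the probability,
over a uniform $\sigma$, that reversing $\sigma_{j}$ changes $f(\sigma)$. Average the sum in the
definition of $\sens(b)$ over the random vector $\sigma/\sqrt{m_{L}}$ supported on $T_{L}$. This
gives
$$
\sens(b)\ \geq\ m_{L}\,\E|\hat f_{T_{L}}(j)|\ =\ \sqrt{m_{L}}\,\E|Y_{L}|\ \geq\ 0.4\cdot2^{L}.
$$
Finally, $2^{L}\geq\frac{1}{64}\min\{\sqrt{n},\,2^{1/(100\sqrt{\zeta})}\}$, which proves
Theorem~\ref{thm:lower}.
\qed

\begin{thebibliography}{99}

\bibitem{ac} N. Ailon, B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate
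nearest neighbors. SIAM J. Comput. 39 (2009).

\bibitem{al} N. Ailon, E. Liberty. Fast dimension reduction using Rademacher series on dual BCH
codes. Discrete Comput. Geom. 42 (2009).

\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

\bibitem{choromanski} K. Choromanski. Efficient data hashing with structured binary embeddings.
arXiv preprint, May 2015.

\bibitem{cpt} T. Christiani, R. Pagh, M. Thorup. From independence to expansion and back again.
STOC 2015.

\bibitem{dkt} S. Dahlgaard, M. B. T. Knudsen, M. Thorup. Fast similarity sketching. FOCS 2017.

\bibitem{daliri} M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner
product sketching. Proc. VLDB Endow. 17 (2024).

\bibitem{dms} S. Dirksen, S. Mendelson, A. Stollenwerk. Fast metric embedding into the Hamming cube.
arXiv:2204.04109.

\bibitem{ds} S. Dirksen, A. Stollenwerk. Fast binary embeddings with Gaussian circulant matrices:
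improved bounds. arXiv:1608.06498.

\bibitem{eglnv} G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veli\v{c}kovi\'c. Approximations of
general independent distributions. STOC 1992.

\bibitem{iw} P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams.
STOC 2005.

\bibitem{john} F. John. Rotation and strain. Comm. Pure Appl. Math. 14 (1961).

\bibitem{kalton} N. J. Kalton. A remark on quasi-isometries. Proc. Amer. Math. Soc. 131 (2003).

\bibitem{kanenelson} D. Kane, J. Nelson. Sparser Johnson--Lindenstrauss transforms. J. ACM 61 (2014).

\bibitem{kn26} A. Korakitis, V. Nakos. Fast quantized Johnson--Lindenstrauss transforms.
arXiv:2610.16289.

\bibitem{matouskova} E. Matou\v{s}kov\'a. Almost isometries of balls. J. Funct. Anal. 190 (2002).

\bibitem{nn} J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps.
STOC 2013.

\bibitem{siegel} A. Siegel. On universal classes of extremely random constant-time hash functions.
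SIAM J. Comput. 33 (2004).

\bibitem{smola} A. J. Smola. One-bit estimators via the balanced fast Johnson--Lindenstrauss
transform. arXiv:2611.35730.

\bibitem{ycp} X. Yi, C. Caramanis, E. Price. Binary embedding: fundamental limits and fast algorithm.
ICML 2015.

\bibitem{yu} F. X. Yu, A. Bhaskara, S. Kumar, Y. Gong, S.-F. Chang. On binary embedding using
circulant matrices. J. Mach. Learn. Res. 18 (2018).

\end{thebibliography}

\end{document}
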